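# A Short Proof of a Concentration Inequality for Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out cross-validation score is a computable substitute for the risk of a reconstruction method. Bartel and Hielscher bounded the difference of the two for methods that are accurate and stable on a set of samples of high probability. Their proof uses an extension of McDiarmid's inequality and an estimate of a conditional expectation. We give a self-contained proof that needs neither. One pointwise inequality shows that a random sample is, on average, far from all good samples with a large deviation, so these samples are rare. The argument gains a factor of four in the exponent and makes no boundedness assumption outside the good set.

The version of the theorem that involves only the uniform error reduces, in its intended range, to a deterministic observation. For Shepard's model this removes a factor $\sqrt n$ from the bound.

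## 1 Introduction

Let $(\Omega,\rho)$ be a probability space, $(Y,|\cdot|)$ a normed space, and $f\colon\Omega\to Y$ a function observed at independent $\rho$-distributed nodes $\mathbf X=(X_1,\dots,X_n)$. Since the nodes determine the data, we identify a sample with its tuple of nodes. A reconstruction method $R_h$ turns such a tuple $\mathbf w$ into a function $R_h(\mathbf w)\colon\Omega\to Y$, whose *risk* is

$$
\mathcal E(R_h(\mathbf w))=\int_\Omega |R_h(\mathbf w)(t)-f(t)|^2\,\mathrm d\rho(t).
$$

Writing $\mathbf x_{-i}$ for $\mathbf x\in\Omega^n$ with its $i$-th entry deleted, the *leave-one-out cross-validation score* is

$$
\operatorname{CV}(\mathbf x,h)=\frac1n\sum_{i=1}^n|R_h(\mathbf x_{-i})(x_i)-f(x_i)|^2 .
$$

We are interested in the tails of

$$
\Delta(\mathbf x)=\operatorname{CV}(\mathbf x,h)-\mathcal E(R_h(\mathbf x_{-1})).
$$

For methods that are stable on all samples, exponential bounds of this kind were obtained by Bousquet and Elisseeff [3]; see [9] for a survey. Stability with high probability is studied in [8, 5], and a setting with unbounded data in [1].

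The result we reprove is Theorem 3.8 of Bartel and Hielscher [2]. They show that $\Delta$ has bounded differences on a good set $\Xi$ and apply a theorem of Combes [4]. That theorem is proved by extending the function from $\Xi$ to the whole space, applying McDiarmid's inequality [13], and comparing the mean of the extension with the mean conditioned on $\Xi$. A second comparison, between this conditional mean and zero, then uses a bound $M$ on all possible reconstructions.

We never determine a centre around which $\Delta$ concentrates. Instead, we cap the loss and bound the Hamming distance to the set $\{\Delta>\varepsilon\}\cap\Xi$ from below by a function whose mean is known exactly. The extension, the conditional expectation, both comparisons and the constant $M$ drop out. Two short computations are shared with [2] and are redone here: the Lipschitz estimate of its Lemmas 3.3 and 3.5, and the unbiasedness of leave-one-out estimates in its Lemma 3.7, which goes back to [10]. Capping a loss is also a standard device.

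Section 2 proves the only probabilistic tool we need. Section 3 contains the main argument, Theorem 3.3, and recovers the statement of [2] as Corollary 3.4. Section 4 treats Shepard's model.

## 2 A concentration inequality for sets

We denote the Hamming distance of two tuples by $d(\mathbf a,\mathbf x)=\#\{i:a_i\ne x_i\}$. Hoeffding's lemma [7] states that a random variable $V$ with values in an interval of length one satisfies

$$
\mathbb E\,e^{-\lambda V}\le e^{-\lambda\mathbb EV+\lambda^2/8},\qquad\lambda\ge0. \tag{2.1}
$$

This is Taylor's formula for $\lambda\mapsto\log\mathbb Ee^{-\lambda V}$, whose second derivative is the variance of $V$ under a reweighted probability measure and hence at most $1/4$.

The next inequality is known. It follows from the work of Marton [11] or McDiarmid [13], cf. [6, (4.3)]. We prove it by induction over sections, in the manner of Maurey [12] and Talagrand [14].

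**Lemma 2.1.** *Let $A\subseteq\Omega^n$ be measurable and $g\colon\Omega^n\to\mathbb R$ bounded and measurable with*

$$
g(\mathbf x)\le d(\mathbf a,\mathbf x)\qquad\text{for all }\mathbf a\in A,\ \mathbf x\in\Omega^n. \tag{2.2}
$$

*If $m=\mathbb Eg(\mathbf X)$ is nonnegative, then $\rho^n(A)\le e^{-2m^2/n}$.*

*Proof.* We show that (2.2) implies $\rho^n(A)\le e^{-\lambda m+n\lambda^2/8}$ for every $\lambda\ge0$, whatever the sign of $m$. The choice $\lambda=4m/n$ then gives the lemma.

For $n=0$ the claim holds because either $A$ is empty or $g\le0$. For $n\ge1$ and $s,t\in\Omega$ put

$$
A_s=\{\mathbf w:(\mathbf w,s)\in A\},\qquad G(t)=\int g(\mathbf w,t)\,\mathrm d\rho^{n-1}(\mathbf w).
$$

The set $A_s$ and the function $g(\cdot,t)-\mathbf 1_{s\ne t}$ satisfy (2.2). Applying the induction hypothesis and optimizing over $t$ yields

$$
\rho^{n-1}(A_s)\le e^{-\lambda V(s)+(n-1)\lambda^2/8},\qquad V(s)=\max\{G(s),\,\sup G-1\}.
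$$

The function $V$ takes values in an interval of length one, and its mean is at least $m$. Integrating over $s$ and using (2.1) completes the induction. ∎

## 3 General framework

We assume throughout that $|R_h(\mathbf w)(t)-f(t)|$ is jointly measurable in $\mathbf w$ and $t$. The method may depend on the order of the nodes.

**Definition 3.1.** Let $C_1>0$ and $C_2\ge0$. A measurable set $\Xi\subseteq\Omega^n$ is *good* if for all $\mathbf a,\mathbf x\in\Xi$, $t\in\Omega$ and $1\le i\le n$,

(i) $|R_h(\mathbf x_{-i})(t)-f(t)|\le C_1$,

(ii) $|R_h(\mathbf a_{-i})(t)-R_h(\mathbf x_{-i})(t)|\le C_2\,d(\mathbf a_{-i},\mathbf x_{-i})$.

These are the conditions of [2, Definition 3.1], with [2, Definition 2.1] written out and equality permitted in (i). We fix a good set and abbreviate

$$
\gamma=\mathbb P\{\mathbf X\notin\Xi\},\qquad c=\frac{C_1^2}{n}+4C_1C_2 .
$$

Condition (i) alone has the following consequence.

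**Lemma 3.2.** *We have $\mathbb P\{|\Delta(\mathbf X)|>C_1^2\}\le\gamma$.*

*Proof.* On $\Xi$, both the score and the risk lie in $[0,C_1^2]$. ∎

With both conditions we obtain the main result.

**Theorem 3.3.** *For $\varepsilon\ge2\gamma C_1^2$,*

$$
\mathbb P\{|\Delta(\mathbf X)|>\varepsilon\}\le\gamma+2\exp\left(-\frac{2(\varepsilon-2\gamma C_1^2)^2}{nc^2}\right).
$$

*Proof.* Define the capped loss $\ell(\mathbf w,t)=\min\{|R_h(\mathbf w)(t)-f(t)|,\,C_1\}^2$ and

$$
D(\mathbf x)=\frac1n\sum_{i=1}^n\ell(\mathbf x_{-i},x_i)-\int_\Omega\ell(\mathbf x_{-1},t)\,\mathrm d\rho(t). \tag{3.1}
$$

Then $|D|\le C_1^2$ everywhere, and $D=\Delta$ on $\Xi$ by (i). Moreover $\mathbb ED(\mathbf X)=0$, since each $\ell(\mathbf X_{-i},X_i)$ and the integral have the same mean $\int\ell\,\mathrm d\rho^n$.

We claim that for all $\mathbf a\in\Xi$ and $\mathbf x\in\Omega^n$,

$$
|D(\mathbf a)-D(\mathbf x)|\le c\,d(\mathbf a,\mathbf x)+2C_1^2\,\mathbf 1_{\mathbf x\notin\Xi}. \tag{3.2}
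$$

For $\mathbf x\notin\Xi$ this follows from $|D|\le C_1^2$. Let $\mathbf x\in\Xi$. Since $u\mapsto\min\{|u|,C_1\}^2$ is $2C_1$-Lipschitz, (ii) gives

$$
|\ell(\mathbf a_{-i},t)-\ell(\mathbf x_{-i},t)|\le2C_1C_2\,d(\mathbf a,\mathbf x). \tag{3.3}
$$

Thus, replacing every $\mathbf x_{-i}$ by $\mathbf a_{-i}$ in (3.1) changes the average and the integral by at most $2C_1C_2\,d(\mathbf a,\mathbf x)$ each. Replacing the evaluation points $x_i$ by $a_i$ then affects at most $d(\mathbf a,\mathbf x)$ terms, each of which changes the average by at most $C_1^2/n$. This proves (3.2).

Now let

$$
A=\{\mathbf a\in\Xi:D(\mathbf a)>\varepsilon\},\qquad g(\mathbf x)=\frac{\varepsilon-D(\mathbf x)-2C_1^2\,\mathbf 1_{\mathbf x\notin\Xi}}{c}.
$$

By (3.2), this pair satisfies (2.2), and $\mathbb Eg(\mathbf X)=(\varepsilon-2\gamma C_1^2)/c$. Lemma 2.1 bounds $\rho^n(A)$ by the exponential in the statement. The same argument applies to $-D$, and the complement of $\Xi$ contributes $\gamma$. ∎

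To recover the formulation of [2], we introduce its two scales

$$
s_1=\sqrt2\,C_1\Big(\frac{C_1}{\sqrt n}+4\sqrt n\,C_2\Big)=\sqrt{2n}\,c,\qquad s_2=12\sqrt n\,C_1^2 .
$$

**Corollary 3.4** (Bartel and Hielscher [2, Theorem 3.8]). *Let $s\in\{s_1,s_2\}$. For $\varepsilon>2\gamma(4nC_1C_2+C_1^2)=2\gamma nc$,*

$$
\mathbb P\{|\Delta(\mathbf X)|>\varepsilon\}\le2\gamma+2\exp\left(-\Big(\frac\varepsilon s-\sqrt{2n}\,\gamma\Big)^2\right). \tag{3.4}
$$

*Furthermore, for $0<\delta<1$, with probability larger than $1-2(\gamma+\delta)$,*

$$
|\Delta(\mathbf X)|\le s\left(\sqrt{2n}\,\gamma+\sqrt{-\log\delta}\right). \tag{3.5}
$$

In [2], the threshold for $\varepsilon$ and the right-hand side of (3.5) are each replaced by their maximum with $2\gamma(M+\|f\|_\infty)^2$, which only weakens the assertions.

*Proof.* Put $b=\varepsilon/s-\sqrt{2n}\,\gamma$. We first show that (3.4) holds strictly for every $\varepsilon$ with $b>0$.

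For $s=s_1$, the condition $b>0$ is exactly $\varepsilon>2\gamma nc$. Since $C_1^2\le nc$, Theorem 3.3 bounds the probability by $\gamma+2e^{-4b^2}$. For $s=s_2$, either $\varepsilon\ge C_1^2$ and Lemma 3.2 applies, or $0<b<1/12$ and the right-hand side of (3.4) exceeds one.

Taking $b=\sqrt{-\log\delta}$ gives (3.5). What remains is (3.4) for $s=s_2$ and $b\le0$. In that case $b^2\le2n\gamma^2$, and Lemma 3.5 below applies. ∎

This last case goes beyond the argument in [2]. There, the bound for $s_2$ is deduced from the one for $s_1$ by means of $s_1\le s_2$, which holds for $C_2\le2C_1$ and $n\ge3$. That orders the two right-hand sides of (3.4) when $\varepsilon/s_2\ge\sqrt{2n}\,\gamma$, but the order can reverse otherwise. The probability bound nevertheless stays true, as a tighter cap shows.

**Lemma 3.5.** *For $\varepsilon>2\gamma nc$ we have $\mathbb P\{|\Delta(\mathbf X)|>\varepsilon\}\le\gamma+2e^{-2n\gamma^2}$.*

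*Proof.* By Lemma 3.2 we may assume $\varepsilon<C_1^2$, which forces $\gamma<1/2$. For each $i$ there is then some $\mathbf y\in\Xi$ whose rearrangement $(y_i,\mathbf y_{-i})$ also lies in $\Xi$. Passing through $\mathbf y_{-i}$ and using (3.3) twice, we get

$$
|\ell(\mathbf x_{-i},t)-\ell(\mathbf a_{-1},t)|\le4nC_1C_2\qquad\text{for all }\mathbf a,\mathbf x\in\Xi .
$$

Let $A$ be as in the proof of Theorem 3.3. If it is nonempty, fix $\mathbf a\in A$ and replace $\ell(\mathbf w,t)$ in (3.1) by the nearest point of the interval with centre $\ell(\mathbf a_{-1},t)$ and radius $4nC_1C_2$. The new loss still lies in $[0,C_1^2]$. The new $D$ is unchanged on $\Xi$, has mean zero, and satisfies $|D(\mathbf x)-D(\mathbf a)|\le C_1^2+4nC_1C_2=nc$ for every $\mathbf x$.

With $nc$ in place of $2C_1^2$, the function $g$ is therefore nonpositive outside $\Xi$ and still satisfies (2.2). Its mean is $\varepsilon/c-\gamma n\ge\gamma n$, so Lemma 2.1 gives $\rho^n(A)\le e^{-2n\gamma^2}$. The same argument applies to $-D$. ∎

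**Remark 3.6.** Every proof of (3.4) for $s_1$ also proves concentration in the Hamming distance, so a tool like Lemma 2.1 is to be expected. To see this, let $\Omega$ be finite, $\emptyset\ne B\subseteq\Omega^k$, $0<r\le k$, $n=4k$ and $f=0$. Let $R_h(\mathbf w)$ be the constant function with value

$$
\min\{r,\ d((w_1,w_3,\dots,w_{2k-1}),B)\}.
$$

Then $\Xi=\Omega^n$ is good with $C_1=r$ and $C_2=1$, so $c\le5r$. Suppose that $(x_2,x_4,\dots,x_{2k})\in B$ and that $(x_1,x_3,\dots,x_{2k-1})$ has distance at least $r$ from $B$. Then $\mathcal E(R_h(\mathbf x_{-1}))=0$, while the terms of the score with $i\ge2k$ equal $r^2$. Hence $\Delta(\mathbf x)>r^2/2$, and (3.4) yields

$$
\rho^k(B)\,\rho^k\{d(\cdot,B)\ge r\}\le2e^{-r^2/(800k)}.
$$

## 4 Application to Shepard's model

Let $\rho$ be the uniform distribution on $\mathbb T=\mathbb R/\mathbb Z$, and let $f\colon\mathbb T\to\mathbb R$ be $L$-Lipschitz with respect to the periodic distance $d_{\mathbb T}$. Take a kernel $k_h\ge0$ that is positive on $[0,1/h)$ and zero on $(1/h,\infty)$. Shepard's model is

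$$
R_h(\mathbf w)(t)=\frac{\sum_jk_h(d_{\mathbb T}(t,w_j))\,f(w_j)}{\sum_jk_h(d_{\mathbb T}(t,w_j))},
$$

which we set to zero where the denominator vanishes. Following [2, Section 4], let $\Xi$ consist of those $\mathbf x$ for which every point of $\mathbb T$ is closer than $1/h$ to some node of each $\mathbf x_{-i}$.

**Theorem 4.1.** *With $N=\lfloor h\rfloor+1$,*

$$
\mathbb P\Big\{|\Delta(\mathbf X)|>\frac{L^2}{h^2}\Big\}\le\gamma\le(n+N)\,e^{-(n-1)/N}.
$$

*Proof.* For $\mathbf x\in\Xi$, the value $R_h(\mathbf x_{-i})(t)$ is a convex combination of values of $f$ at points within $1/h$ of $t$. As in [2, Lemma 4.1], condition (i) therefore holds with $C_1=L/h$, and Lemma 3.2 gives the first inequality.

For the second, divide $\mathbb T$ into $N$ equal arcs. If each contains at least two nodes, then $\mathbf x\in\Xi$. A given arc contains at most one node with probability

$$
\Big(1-\frac1N\Big)^n+\frac nN\Big(1-\frac1N\Big)^{n-1}\le\Big(1+\frac nN\Big)e^{-(n-1)/N},
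$$

and a union bound finishes the proof. ∎

For comparison, the deviation bound in [2, Theorem 4.4] is at least $12\sqrt{-n\log\delta}\;L^2/h^2$.

## 5 Conclusion

The inequality of Bartel and Hielscher follows from the pointwise estimate (3.2) and a short induction based on Hoeffding's lemma. The proof gives better constants and shows that no bound on the method is needed outside the good set.

It also separates the roles of the two hypotheses. The bound in terms of the uniform error reflects only that score and risk are both small. Stability is what makes their difference smaller than that common bound.

## References

[1] B. Avelin and L. Viitasaari. Concentration inequalities for leave-one-out cross-validation. arXiv:2211.02478.

[2] F. Bartel and R. Hielscher. Concentration inequalities for cross-validation in scattered data approximation. *J. Approx. Theory* 277, 2022. Numbering follows arXiv:2105.13790.

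[3] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2:499–526, 2002.

[4] R. Combes. An extension of McDiarmid's inequality. *IEEE International Symposium on Information Theory*, 2024. arXiv:1511.05240.

[5] M. Cornec. Concentration inequalities of the cross-validation estimate for stable predictors. arXiv:1011.5133.

[6] X. Fan. On McDiarmid's inequality for Hamming distance. arXiv:1611.03990.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[8] S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *Uncertainty in Artificial Intelligence*, 2002. arXiv:1301.0579.

[9] J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

[10] A. Luntz and V. Brailovsky. On estimation of characters obtained in statistical procedure of recognition (in Russian). *Tekhnicheskaya Kibernetika* 3, 1969.

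[11] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32:445–446, 1986.

[12] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1:188–197, 1991.

[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. 141:148–188, 1989.

[14] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81:73–205, 1995.
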